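# Symbol-Unaware BPSK Sensing at Many Receivers: How Many Modes Does Time Sharing Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed integrated sensing and communications (ISAC), one transmission serves many sensors, none of which knows the data symbols. With $K$ sensors, each rated by the per-symbol mutual information $I(S_k;V_k)$, the standard cardinality bound allows $K+1$ time-shared input distributions, or modes. We ask how many are needed for BPSK over Rayleigh-fading SIMO links with independent, identically distributed communication antennas. If no sensor has more antennas than the communication receiver, two modes suffice for every $K$ and at all SNRs: a pilot and one biased BPSK mode. This gives the capacity–sensing region in closed form, and a tuple is achievable exactly when it is achievable for every pair of sensors. One extra antenna per sensor changes the answer: for an open set of sensor gains, all $K+1$ modes are necessary. We also determine the region for $L$ broadcast users with a common antenna number, when the sensors have i.i.d. antennas, no more of them than the users, and SNR laws different from the users'. There $L+1$ modes suffice for every $K$, and two sensors can already force this number.

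## I. Introduction

A passive or bistatic sensor must estimate its channel from a signal whose data symbols it does not know. This setting has been studied under distortion and logarithmic loss [2], [3], and for multistatic localization [4]. Broadcast ISAC has been studied with the sensing done at the transmitter [5]. Geng and Zhang [1] measure symbol-unaware sensing by the per-symbol information $I(S;V)$ and show that time sharing between two input distributions attains the boundary of the region. For BPSK with one scalar Rayleigh sensor, they find two regimes. A sensor weaker than the communication receiver is best served by biasing the symbols. A stronger one is best served by alternating unbiased data with pilots.

A distributed system usually contains sensors of both kinds, and the two prescriptions then conflict. Each new sensor also adds a coordinate to the region, so the cardinality argument of [1] allows one more mode per sensor. To our knowledge, it has not been asked whether these modes are needed. The question matters because it decides whether the transmitter's frame structure must grow with the sensing network.

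We show that for Rayleigh-fading BPSK the answer depends on antenna numbers. If no sensor has more antennas than the communication receiver, every schedule can be replaced by a pilot and one biased mode, with the same rate and no loss at any sensor (Theorem 1). If the sensors have even one more antenna, suitable gains make all $K+1$ modes necessary (Theorem 2). With $L$ broadcast users, under the antenna conditions in the abstract, the sharp count is $L+1$ (Theorem 3). The proofs start from the kernel formulas of [1] and strengthen its likelihood-ratio argument, which controls one sign change, to control any number. The tools for this are classical total positivity [8] and the Markov–Krein theory of Chebyshev systems [9]. Similar tools reduce support sizes in optimal experimental design [10].

## II. System Model

We use the BPSK model of [1] with $K$ sensors that process their observations separately. Logarithms are natural. The input is $X=\sqrt P B$ with $B\in\{\pm1\}$, and

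$$
\mathbf Y=\mathbf HX+\mathbf Z_c,\qquad \mathbf V_k=\mathbf S_kX+\mathbf Z_k,\quad k=1,\dots,K .
$$

The noises are $\mathcal{CN}(0,\sigma^2I)$. The communication receiver knows $\mathbf H\sim\mathcal{CN}(0,\Omega_cI_{N_c})$. Sensor $k$ is interested in $\mathbf S_k\sim\mathcal{CN}(0,\Sigma_k)$, where $\Sigma_k\ne0$. The message, the noises and the fading are independent, and the noises and fading are i.i.d. over time.

Let $f_c$ and $f_k$ be the densities of the effective SNRs $2P\|\mathbf H\|^2/\sigma^2$ and $2P\|\mathbf S_k\|^2/\sigma^2$. A receiver with $N$ i.i.d. antennas of gain $\Omega$ has *type* $(N,\theta)$, where $\theta=2P\Omega/\sigma^2$. Its SNR density is

$$
f_{N,\theta}(\gamma)=\frac{\gamma^{N-1}e^{-\gamma/\theta}}{(N-1)!\,\theta^N}.
$$

The communication receiver has type $(N_c,\theta_c)$.

**Definition 1.** A tuple $(R,d_1,\dots,d_K)$ of nonnegative numbers is *achievable* if some sequence of rate-$R$ codes has vanishing average error probability and satisfies

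$$
\liminf_{n\to\infty}\frac1n\sum_{i=1}^nI(\mathbf S_{k,i};\mathbf V_{k,i})\ge d_k\quad\text{for every }k.
$$

The region $\mathcal C$ is the closure of the achievable tuples.

For $\mathbb EB=m$ and $Z\sim\mathcal N(0,1)$, put $J(m,\gamma)=I(B;\sqrt\gamma B+Z)$. This function is even and concave in $m$ and vanishes at $m=1$. Let $J_c(m)$ and $J_k(m)$ be its averages against $f_c$ and $f_k$. Since $\mathbf S_k$ and $-\mathbf S_k$ have the same law, $I(X;\mathbf V_k)=0$. As in [1], the chain rule then gives

$$
I(X;\mathbf Y|\mathbf H)=J_c(m),\qquad I(\mathbf S_k;\mathbf V_k)=C_k-J_k(m),
$$

where $C_k=\ln\det(I+P\Sigma_k/\sigma^2)$.

**Definition 2.** A *mode* is a bias $m\in[0,1]$. The mode $m=0$ is unbiased data, and $m=1$ is the pilot. A *schedule* is a probability measure $\nu$ on $[0,1]$, and its number of modes is the size of its support. Its performance is

$$
R(\nu)=\int J_c\,d\nu,\qquad D_k(\nu)=C_k-\int J_k\,d\nu .
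$$

The schedule *achieves* a tuple if $R\le R(\nu)$ and $d_k\le D_k(\nu)$ for all $k$.

## III. Single-Letter Region with Several Sensors

The coding theorem of [1] extends directly.

**Proposition 1.** *The region $\mathcal C$ consists of the tuples achieved by schedules. At most $K+1$ modes are needed.*

*Proof.* Given a code, let $\nu_n$ be the empirical law of the biases $|\mathbb EB_i|$. Its sensing values equal $D_k(\nu_n)$, and Fano's inequality gives $R\le R(\nu_n)+o(1)$. A weak subsequential limit of $\nu_n$ proves the converse.

The curve $m\mapsto(J_c,J_1,\dots,J_K)(m)$ is compact and connected. By the Fenchel–Eggleston theorem [13], any schedule has the same performance as one with at most $K+1$ modes. Give each mode $m$ its share of the block, and use there an i.i.d. random code with mean $m$ and rate below $J_c(m)$. With probability tending to one, the codebook is reliable and its average symbol is $m+o(1)$. By concavity, the average of $J_k$ over the coordinate biases is then at most $J_k(m)+o(1)$ for all $k$. ∎

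**Remark 1 (Relation to [6] and [7]).** The loss $J_k=I(X;\mathbf V_k|\mathbf S_k)$ is a per-symbol version of the disturbance of Bandemer and El Gamal [6]. For their block measure on scalar Gaussian channels under a power constraint, only one of several constraints is effective [7]. Corollary 1 shows that here, for the sensors it covers, at most two are.

## IV. The Number of Modes under SIMO-BPSK

### A. BPSK Kernel and Sign-Change Criterion

Let $A(t,\gamma)=-\partial_tJ(t,\gamma)$ and $\rho_\gamma=\tanh|\gamma+\sqrt\gamma Z|$. By [1, App. D],

$$
A(t,\gamma)=\mathbb E[\rho_\gamma\operatorname{artanh}(t\rho_\gamma)]
=\sum_{j\ge0}\frac{t^{2j+1}}{2j+1}\int_0^\infty(\tanh w)^{2j+2}q_\gamma(w)\,dw, \tag{1}
$$

where $q_\gamma(w)=2(2\pi\gamma)^{-1/2}\cosh w\;e^{-\gamma/2-w^2/(2\gamma)}$ is the density of $|\gamma+\sqrt\gamma Z|$.

For $W\sim\mathcal N(\gamma,\gamma)$, conditioning on $|W|$ gives $\mathbb E[W\tanh W]=\mathbb EW=\gamma$. Also $tu\le\operatorname{artanh}(tu)\le t\operatorname{artanh}u$. With Fatou's lemma, these facts give

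$$
0<A(t,\gamma)\le t\gamma,\qquad \lim_{\gamma\to0}A(t,\gamma)/\gamma=t\qquad(0<t<1). \tag{2}
$$

Write $A_{N,\theta}(t)$, $A_c(t)$ and $A_k(t)$ for the averages of $A(t,\cdot)$ against $f_{N,\theta}$, $f_c$ and $f_k$. If a schedule $\nu$ has distribution function $F_\nu$, then

$$
J_\nu(\gamma)\triangleq\int J(m,\gamma)\,\nu(dm)=\int_0^1A(t,\gamma)F_\nu(t)\,dt . \tag{3}
$$

A function or signed measure on an interval has *pattern* $(+,-,+)$ if the interval can be cut into three consecutive pieces on which it is $\ge0$, $\le0$ and $\ge0$. Pieces may be empty or single points. Other alternating patterns are defined in the same way. A pattern with $n+1$ signs has *order* $n$.

**Lemma 1.** *Let $h\ne0$ be a finite signed measure with a pattern of order $n$. Each of the following functions has the same pattern and at most $n$ zeros, counted with multiplicity.*

- *(a) For $h$ on $(0,1)$: the functions $\gamma\mapsto\int A(t,\gamma)h(dt)$ and $\theta\mapsto\int A_{N,\theta}(t)h(dt)$ on $(0,\infty)$. If $\int t\,h(dt)=0$, they have at most $n-1$ zeros.*
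- *(b) For $h$ on $(0,\infty)$: the functions $t\mapsto\int A(t,\gamma)h(d\gamma)$ and $t\mapsto\int A_{N,\theta}(t)h(d\theta)$ on $(0,1)$.*

The proof is in Appendix A. We also use Krein's generalized Gauss quadrature.

**Lemma 2 ([9, Ch. II]).** *Let $g_1,\dots,g_{2K}$ be continuous on $[a,b]$, and suppose that every nontrivial linear combination has at most $2K-1$ zeros there. Let $\omega$ be a finite measure with a positive density on $(a,b)$. Then there are $K$ distinct nodes $x_k\in(a,b)$ and weights $\omega_k>0$ with $\int g_i\,d\omega=\sum_k\omega_kg_i(x_k)$ for all $i$.*

### B. Two Modes for Any Number of Sensors

Call sensor $k$ *regular* if $f_k/f_c$ is convex on $(0,\infty)$. For a sensor of type $(N,\theta)$,

$$
f_k(\gamma)/f_c(\gamma)\propto\gamma^{N-N_c}e^{\gamma(1/\theta_c-1/\theta)} .
$$

This is log-convex if $N\le N_c$. It is a product of nonnegative nondecreasing convex functions if $N>N_c$ and $\theta\ge\theta_c$. In the remaining case it vanishes at both ends and is not convex. Hence such a sensor is regular unless it has both more antennas and a smaller per-antenna SNR than the communication receiver.

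A correlated sensor with $r=\operatorname{rank}\Sigma_k\le N_c$ is also regular. Its SNR is a weighted sum of $r$ i.i.d. exponentials. Their sum is independent of their proportions, so $f_k$ is a mixture of the densities $f_{r,\theta}$.

For $0<R\le J_c(0)$, define $m_R\in[0,1)$ by $J_c(m_R)=R$. The rate-$R$ schedules that use the pilot and one other mode are

$$
\nu_{R,m}=\alpha\delta_m+(1-\alpha)\delta_1,\qquad \alpha=R/J_c(m),\quad 0\le m\le m_R .
$$

The endpoints $m=0$ and $m=m_R$ are the two strategies of [1]. Finally, put $u(\nu)=\int\gamma J_\nu(\gamma)f_c(\gamma)\,d\gamma$.

**Theorem 1.** *Let $\nu$ be a schedule with $R(\nu)=R>0$. There is a unique $m\in[0,m_R]$ with $u(\nu_{R,m})=u(\nu)$. For this $m$,*

$$
D_k(\nu_{R,m})\ge D_k(\nu)\quad\text{for every regular sensor }k .
$$

*The inequality is strict unless $\nu=\nu_{R,m}$ or $f_k/f_c$ is affine. In particular, if all sensors are regular, then*

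$$
\mathcal C=\bigcup_{\alpha,m\in[0,1]}\big\{0\le R\le\alpha J_c(m),\ \ 0\le d_k\le C_k-\alpha J_k(m)\ \text{for all }k\big\}. \tag{4}
$$

*Proof.* Suppose first that $\nu'\neq\nu''$ have equal rates and $F_{\nu'}-F_{\nu''}$ has pattern $(+,-)$. By (3) and Lemma 1(a), $J_{\nu'}-J_{\nu''}$ has this pattern and at most one zero. Its integral against $f_c$ vanishes, so it changes sign at one point $\gamma_0$. Subtracting $\phi(\gamma_0)$ from $\phi$ shows that

$$
\int(J_{\nu'}-J_{\nu''})\,\phi f_c\,d\gamma<0 \tag{5}
$$

for every strictly increasing $f_c$-integrable $\phi$.

On $[0,1)$, the distribution function of $\nu_{R,m}$ is $\alpha\mathbf 1\{t\ge m\}$, and $\alpha$ increases with $m$. The pattern $(+,-)$ therefore holds for each of the pairs

$$
(\nu_{R,m},\nu_{R,m'})\ \text{with }m<m',\qquad(\nu_{R,0},\nu),\qquad(\nu,\nu_{R,m_R}).
$$

Take $\phi(\gamma)=\gamma$ in (5). The continuous function $m\mapsto u(\nu_{R,m})$ is then strictly increasing, and $u(\nu)$ lies in its range. This determines $m$.

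Assume $\nu\ne\nu_{R,m}$. The function $F_\nu(t)-\alpha\mathbf 1\{t\ge m\}$ is nonnegative for $t<m$ and nondecreasing for $t\ge m$, so it has pattern $(+,-,+)$. By Lemma 1(a), $\Delta=J_\nu-J_{\nu_{R,m}}$ has this pattern and at most two zeros.

Since $\Delta$ is orthogonal to both $f_c$ and $\gamma f_c$, it changes sign at least twice. Thus there are $\gamma_1<\gamma_2$ such that $\Delta$ is negative between them and positive outside. Let $\ell$ be the affine function that agrees with $\phi=f_k/f_c$ at $\gamma_1$ and $\gamma_2$. If $\phi$ is convex, then $\Delta\cdot(\phi-\ell)\ge0$, and

$$
D_k(\nu_{R,m})-D_k(\nu)=\int\Delta f_k\,d\gamma=\int\Delta\,(\phi-\ell)f_c\,d\gamma\ge0 .
$$

Equality forces $\phi=\ell$. Formula (4) follows from Proposition 1. ∎

The replacement schedule does not depend on the sensors. Since $\gamma f_c\propto f_{N_c+1,\theta_c}$, it is found by matching two numbers: the rate of the communication receiver, and the rate that receiver would have with one more antenna. In the scalar Rayleigh model, (4) holds for every choice of gains. Theorem 1 also covers the mixed case $N_k<N_c$, $\theta_k>\theta_c$, in which the ordering criterion of [1] does not apply.

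**Corollary 1.**

- *(a) If $K\ge2$ and all sensors are regular, a tuple lies in $\mathcal C$ if and only if $(R,d_k,d_{k'})$ lies in the two-sensor region for every pair $k\ne k'$.*
- *(b) If two sensors have types $(N_c,\theta_1)$ and $(N_c,\theta_2)$ with $\theta_1<\theta_c<\theta_2$, then each $\nu_{R,m}$ is the only schedule that achieves its performance.*

*Proof.* Adding pilots lowers a positive rate and strictly improves every sensor, so a schedule's rate can be reduced to exactly $R$.

(a) The case $R=0$ is trivial. For $R>0$, let $I_k=\{m:D_k(\nu_{R,m})\ge d_k\}$. Suppose $m_1<m<m_2$ with $m_1,m_2\in I_k$. Some mixture of $\nu_{R,m_1}$ and $\nu_{R,m_2}$ has the same value of $u$ as $\nu_{R,m}$, so Theorem 1 gives $m\in I_k$. Thus each $I_k$ is an interval. Finitely many intervals share a point as soon as every two of them do.

(b) By (5), $D_1(\nu_{R,m})$ strictly increases with $m$ and $D_2(\nu_{R,m})$ strictly decreases. Given a competing schedule, add pilots until its rate is $R$ and apply Theorem 1. The resulting $\nu_{R,m'}$ is at least as good as $\nu_{R,m}$ for both sensors, so $m'=m$. Neither step can then have given a strict improvement, so the competitor is $\nu_{R,m}$. ∎

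With sensors on both sides of the communication receiver, every $0<m<m_R$ therefore gives a boundary point that neither strategy of [1], nor any mixture of them, can reach.

### C. One Extra Antenna Can Require All $K+1$ Modes

**Theorem 2.** *Fix $(N_c,\theta_c)$, an integer $N>N_c$, and any biases $0=m_0<m_1<\dots<m_K<1$. There are $0<\theta_1<\dots<\theta_K<\theta_c$ with the following property. For sensors of types $(N,\theta_k)$, every schedule supported in $\{m_0,\dots,m_K\}$ is the only schedule that achieves its performance.*

*Hence some points of $\mathcal C$ need $K+1$ modes. This remains true for all gains in a neighborhood of $(\theta_1,\dots,\theta_K)$.*

*Proof.* A $\mathrm{Gamma}(N_c)$ variable is the product of independent $\mathrm{Gamma}(N)$ and $\mathrm{Beta}(N_c,N-N_c)$ variables. Hence

$$
A_c(t)=\int A_{N,\theta}(t)\,\beta(d\theta) \tag{6}
$$

for a probability measure $\beta$ with a positive density on $(0,\theta_c)$.

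*Choice of sensors.* For $j=1,\dots,K$, define

$$
g_{2j-1}(\theta)=\frac1\theta\int_{m_{j-1}}^{m_j}A_{N,\theta}(t)\,dt,\qquad g_{2j}(\theta)=\frac{A_{N,\theta}(m_j)}\theta .
$$

A nontrivial linear combination equals $\theta^{-1}\int A_{N,\theta}(t)h(dt)$. Here $h\neq0$ has constant sign on each of the $2K$ pieces $(m_0,m_1),\{m_1\},\dots,(m_{K-1},m_K),\{m_K\}$, so it has a pattern of order at most $2K-1$.

By (2), the combination extends continuously to $\theta=0$, with value $N\int t\,h(dt)$. Lemma 1(a) shows that it has at most $2K-1$ zeros in $[0,\theta_c]$, whether or not $0$ is one of them. Apply Lemma 2 with $\omega(d\theta)=\theta\beta(d\theta)$. Call the nodes $\theta_k$, and put $\lambda_k=\omega_k/\theta_k>0$.

*A supporting hyperplane.* Let $g=A_c-\sum_k\lambda_kA_{N,\theta_k}$. By (6) and the quadrature, $g(m_j)=0$ and $\int_{m_{j-1}}^{m_j}g=0$ for $j=1,\dots,K$. So $g$ also vanishes at some $\xi_j\in(m_{j-1},m_j)$, which gives $2K$ zeros.

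The measure $\beta-\sum_k\lambda_k\delta_{\theta_k}$ has the pattern $(+,-,\dots,-,+)$ of order $2K$. By Lemma 1(b), these zeros are simple and there are no others. Moreover, $g$ is negative on the intervals $(\xi_j,m_j)$ and positive on the intervals that remain. Therefore

$$
\mathcal L(m)=J_c(m)-\sum_k\lambda_kJ_k(m)=\int_m^1g(t)\,dt
$$

attains its maximum exactly at $m_0,\dots,m_K$.

*Uniqueness.* Let $\nu$ be supported in this set, and let $\nu'$ achieve its performance. We have $R(\nu')+\sum_k\lambda_kD_k(\nu')=\sum_k\lambda_kC_k+\int\mathcal L\,d\nu'$, and $\nu$ maximizes this quantity. So $\nu'$ is supported in the same set, and $D_k(\nu')=D_k(\nu)$ for all $k$.

The difference $F_\nu-F_{\nu'}$ is constant on each $[m_{j-1},m_j)$ and vanishes on $[m_K,1]$. It has a pattern of order at most $K-1$. Yet $\int A_{N,\theta}(t)(F_\nu-F_{\nu'})(t)\,dt$ vanishes at the $K$ points $\theta_k$. Lemma 1(a) gives $\nu'=\nu$.

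*Nearby gains.* Fix $\nu$ with all $K+1$ weights positive. Suppose that $K$-mode schedules achieved its performance along a sequence of gains tending to $(\theta_k)$. A weak limit would have at most $K$ modes and would achieve the performance of $\nu$ at $(\theta_k)$. This contradicts uniqueness. ∎

Identity (6) explains the change. With extra antennas at the sensors, the rate is a positive average of the losses of sensors with $\theta<\theta_c$. At a fixed rate, no schedule can help some of these sensors without harming others, so a replacement like that of Theorem 1 cannot exist.

Theorem 2 concerns exact optimality. To come within $\varepsilon$ of any point, $O(\log^2(1/\varepsilon))$ modes suffice, whatever the number of sensors.

**Proposition 2.** *For any sensors and any $n\ge1$, every schedule can be replaced by one with at most $n^2+1$ modes, changing $R$ and each $D_k$ by at most $(n+2)2^{-n-1}$.*

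The proof is in Appendix C.

### D. Several Communication Users

Now let $L$ users receive independent messages. Each knows its own channel, and user $l$ has type $(N_c,\theta_{c,l})$, with $\theta_{c,1}<\dots<\theta_{c,L}$. Define $f_{c,l}$, $J_{c,l}$, $A_{c,l}$ and the region as before. A *layering* is a sequence $0\le s_0\le\dots\le s_L=1$. Its mode is $s_0$, and its performance is

$$
R_l=J_{c,l}(s_{l-1})-J_{c,l}(s_l),\qquad d_k=C_k-J_k(s_0). \tag{7}
$$

**Theorem 3.** *Suppose that each sensor has a type $(N_k,\theta_k)$ with $N_k\le N_c$, and that no sensor has the same type as a user.*

- *(a) The region is the downward closure of the convex hull of the tuples (7).*
- *(b) Every point is achieved with the pilot and at most $L$ other modes.*
- *(c) For any two sensors of types $(N_c,\theta_-)$ and $(N_c,\theta_+)$ with $\theta_-<\theta_+$, there are $L$ users for which some point needs $L+1$ modes.*

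The proof is in Appendix B. For two users and no sensors, the sufficiency of binary symmetric layering is known [11]. Assigning each layer to the user with the largest marginal utility follows Tse's treatment of Gaussian broadcast channels [12].

## V. Conclusion

For symbol-unaware sensing with Rayleigh-fading BPSK, the number of time-shared modes need not grow with the number of sensors. For one user and regular sensors, a pilot and one biased mode generate the whole region. Under the conditions of Theorem 3, $L$ users need at most $L$ modes besides the pilot. Sensors with more antennas but a smaller per-antenna SNR than the communication receiver can instead force the full cardinality bound. We have not determined the exact count for every given mixture of regular and irregular sensors, or for larger constellations.

## Appendix A: Proof of Lemma 1

### A. The exponential kernel

We recall the classical Descartes–Laguerre rule [8]. Let $h\ne0$ have pattern $(s_0,\dots,s_n)$, and let $g(x)=\int e^{xy}h(dy)$ converge absolutely on an open interval. Then $g$ has the same pattern there, and at most $n$ zeros with multiplicity.

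This is clear if $n=0$ or $h$ is a point mass. Otherwise we may assume that no piece is empty. Let $c$ be the boundary between the last two pieces. Then $(c-y)h(dy)$ is nonzero and has pattern $(s_0,\dots,s_{n-1})$. By induction,

$$
(e^{-cx}g)'=-e^{-cx}\int e^{xy}(c-y)h(dy)
$$

has at most $n-1$ zeros and pattern $(-s_0,\dots,-s_{n-1})$. Rolle's theorem bounds the number of zeros of $g$ by $n$.

If $g$ lacked the claimed pattern, it would take the signs $-s_0,\dots,-s_n$ at increasing points. By the mean value theorem, $(e^{-cx}g)'$ would take the signs $s_0,\dots,s_{n-1}$ at increasing points. This contradicts its pattern.

### B. Factorization of the BPSK kernel

By (1), the variables are linked in the order $t,j,w,\gamma,\theta$. Up to positive factors that depend on one variable each, the four linking kernels are

$$
e^{(2j+1)\ln t},\qquad e^{(2j+2)\ln\tanh w},\qquad e^{(w^2/2)(-1/\gamma)},\qquad e^{\gamma(-1/\theta)} .
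$$

Each becomes $e^{xy}$ after smooth increasing changes of variable. Apply the rule to each kernel in turn, from left to right for (a) and from right to left for (b).

When $j$ is the output variable, treat it as real with $j>-1/2$ and then restrict it to the nonnegative integers. Every output has finitely many zeros, so the next input is nonzero and has the same pattern.

All transforms converge absolutely. In (a), the successive outputs are bounded by multiples of $1$, $w$ and $\gamma$. In (b), $f_{N,\theta}(\gamma)$ and $q_\gamma(w)$ are probability densities that are bounded in their parameter at each positive argument, and the final power series has bounded coefficients.

Finally, suppose $\int t\,h(dt)=0$ in (a). Then $j\mapsto\int t^{2j+1}h(dt)$ has one of its at most $n$ zeros at $j=0$. Its restriction to $j\ge0$ has a pattern of order at most $n-1$, and the remaining steps give at most $n-1$ zeros. ∎

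## Appendix B: Proof of Theorem 3

For $\theta<\theta'$ and every $c>0$, Lemma 1(b) shows that $A_{N_c,\theta'}-cA_{N_c,\theta}$ has pattern $(-,+)$ and at most one zero. Hence

$$
A_{N_c,\theta'}/A_{N_c,\theta}\ \text{is strictly increasing on }(0,1). \tag{8}
$$

This is the curvature result of [1].

### A. The region

Given a layering, let $M_0=s_0,M_1,\dots,M_L=B$ be the martingale with $|M_l|=s_l$. Superposition coding [13, Ch. 5] with auxiliaries $(M_1,\dots,M_l)$ achieves the rates (7). The sensing values follow as in Proposition 1, and time sharing gives the convex hull.

For the converse, the users are stochastically degraded, so we may take them to be physically degraded. Include each user's fading in its output. Let $U_{l,i}$ consist of the first $l$ messages and the outputs of users $1,\dots,l$ before time $i$. Let $U_{0,i}$ be constant, and put $M_{l,i}=\mathbb E[B_i|U_{l,i}]$, which is a martingale in $l$. The standard degraded converse [13, Ch. 5] gives

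$$
R_l\le\frac1n\sum_i\mathbb E\big[J_{c,l}(M_{l-1,i})-J_{c,l}(M_{l,i})\big]+o(1).
$$

For weights $\mu_l\ge0$, put $\Phi_l(m)=\int_{|m|}^1\max_{j\ge l}\mu_jA_{c,j}(t)\,dt$ and $\Phi_{L+1}=0$. Then $\Phi_l-\mu_lJ_{c,l}$ is the integral over $[|m|,1]$ of

$$
A_{c,l}\cdot\Big(\max_{j\ge l}\mu_jA_{c,j}/A_{c,l}-\mu_l\Big).
$$

By (1) and (8), this integrand is nonnegative and nondecreasing. So $\Phi_l-\mu_lJ_{c,l}$ is concave on $[-1,1]$. Jensen's inequality and $\Phi_l\ge\Phi_{l+1}$ give, with $i$ suppressed,

$$
\mu_l\,\mathbb E\big[J_{c,l}(M_{l-1})-J_{c,l}(M_l)\big]\le\mathbb E\Phi_l(M_{l-1})-\mathbb E\Phi_{l+1}(M_l).
$$

Sum over $l$, average over $i$, and add the sensing values with weights $\lambda_k\ge0$. This yields

$$
\sum_l\mu_lR_l+\sum_k\lambda_kd_k\le\sum_k\lambda_kC_k+\max_m\mathcal L(m), \tag{9}
$$

where

$$
\mathcal L(m)=\int_m^1\max_lg_l(t)\,dt,\qquad g_l=\mu_lA_{c,l}-\sum_k\lambda_kA_k .
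$$

By (8), the largest index that maximizes $\mu_lA_{c,l}(t)$ is nondecreasing in $t$. Giving each $t\ge m$ to that user defines a layering with mode $m$ and weighted rate $\Phi_1(m)$. Thus (9) is attained for all nonnegative weights, which proves (a).

The same argument shows that restricting the coordinate biases to a finite set amounts to restricting $s_0$ to that set. It is therefore enough to count the modes of layerings.

### B. At most $L+1$ modes

Every point of the region is dominated by a maximal point. A maximal point attains equality in (9) for some nonzero $(\mu,\lambda)\ge0$, so all its modes maximize $\mathcal L$. If $\lambda=0$, the only maximizer is $m=0$.

Otherwise, the hypothesis makes each $f_k/f_{c,l}$ strictly convex. So $\mu_lf_{c,l}-\sum_k\lambda_kf_k$ is nonzero and has pattern $(-,+,-)$. By Lemma 1(b), apart from finitely many points, $g_l$ is positive on one interval, possibly empty, and negative outside it.

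The function $\mathcal L$ strictly decreases on these $L$ intervals and strictly increases elsewhere. Each maximizer is therefore one of their left endpoints or the pilot. This proves (b).

### C. Sharpness

Take $\lambda=(1,1)$ and $G=A_{N_c,\theta_-}+A_{N_c,\theta_+}$. For $0<a<b<1$, the ratio $A_{N_c,\theta}(b)/A_{N_c,\theta}(a)$ is strictly increasing in $\theta$ by (8). The number $G(b)/G(a)$ lies strictly between its values at $\theta_-$ and $\theta_+$.

Hence there is a unique pair $\mu>0$, $\theta\in(\theta_-,\theta_+)$, continuous in $b$, for which $g_{a,b}=\mu A_{N_c,\theta}-G$ vanishes at $a$ and $b$. By Lemma 1(b), $g_{a,b}$ is positive on $(a,b)$ and negative outside $[a,b]$.

Fix $0<a_1<\dots<a_L<a_{L+1}=1$. For $l=L,\dots,1$ in turn, choose $b_l\in(a_l,a_{l+1})$ and $g_l=g_{a_l,b_l}$ so that

$$
\int_{a_l}^{a_{l+1}}\max_{j\ge l}g_j(t)\,dt=0 . \tag{10}
$$

To see that this is possible, note that the functions $g_j$ with $j>l$ are negative on $(a_l,a_{l+1})$. The parameters $(\mu,\theta)$ of $g_l$ stay in a compact set, and every limit of $g_l$ has finitely many zeros by Lemma 1(b). Such a limit is nonpositive as $b_l\downarrow a_l$, and nonnegative on $(a_l,a_{l+1})$ as $b_l\uparrow a_{l+1}$. So the integral changes sign, and the intermediate value theorem gives $b_l$.

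Let user $l$ have the parameters $(\mu_l,\theta_{c,l})$ of $g_l$. For $j<l$, we have $g_j>g_l$ on $(a_j,b_j)$ and $g_j(a_l)<g_l(a_l)$. By (8), $\theta_{c,j}<\theta_{c,l}$ and $g_j<g_l$ on $[a_l,1)$. Thus (10) holds with the maximum taken over all users, and $\mathcal L$ is maximal exactly at $a_1,\dots,a_L$ and $1$.

By (8), each of these modes has a unique optimal rate vector. The vector for $a_l$ has its first nonzero entry in position $l$, and the vector for the pilot is zero. These $L+1$ vectors are affinely independent.

All weights in (9) are positive. So any mixture of layerings that achieves the average of the $L+1$ optimal tuples must use only these tuples and must equal that average. By affine independence it uses all of them. This proves (c). ∎

## Appendix C: Proof of Proposition 2

Integrating (1) gives $J(m,\gamma)=J(0,\gamma)-\mathbb E\varphi(m\rho_\gamma)$, where $\varphi(z)=\sum_{j\ge1}z^{2j}/(2j(2j-1))$. On the unit disc, $\varphi$ is analytic and $|\varphi|\le\ln2$.

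For $j=0,\dots,n-1$, let $I_j=[1-2^{-j},1-2^{-j-1})$. The distance from the center of $I_j$ to the unit circle is three times its half-length. By Cauchy's estimate, $J(\cdot,\gamma)$ is within $\tfrac32 9^{-n}\ln2$ of a polynomial of degree $2n-1$ on $I_j$, for every $\gamma$.

Replace the restriction of $\nu$ to $I_j$ by its Gauss quadrature, which has positive weights and at most $n$ nodes. The error per unit mass is at most $3\cdot9^{-n}\ln2\le2^{-n-1}$.

Move the remaining mass to the pilot. There the error per unit mass is at most the binary entropy of $2^{-n-1}$, which is below $(n+2)2^{-n-1}$. Both bounds are uniform in $\gamma$, so they hold after averaging over any SNR law. ∎
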